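# Mixtures of gradients and critical values of continuous subanalytic functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A point is broadly critical if gradients at nearby points have arbitrarily short convex combinations. Sard's theorem is known to fail for such points, even for continuous subanalytic functions. We regard a convex combination of gradients as a vector measure, and ask how rough the vector fields that test it must be for the theorem to be restored. For continuous functions definable in a polynomially bounded o-minimal structure, such as globally subanalytic ones, Lipschitz fields suffice and fields of class $C^{1,\beta}$ do not. The proof constructs, near any level $c$, a Lipschitz field along which the derivative of $f$ is comparable to $f-c$. We deduce a sampling threshold for $\alpha$-Hölder functions of this class, $0<\alpha<1$. Away from finitely many levels, $m$ gradients drawn at random in a ball of radius $\varepsilon$ are unlikely to have a short convex combination if $m\varepsilon^{\alpha/(1-\alpha)}$ is small. The exponent is optimal for every rational $\alpha$.

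**Key words** Broadly critical point, convex-stable subdifferential, Morse-Sard theorem, Lipschitz selection, gradient sampling, subanalytic function.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 26B05, 32B20, 03C64

## 1 Introduction

Tame functions have few critical values, and this principle has survived many changes in the meaning of "critical". Yomdin [22] lets the gradient be small instead of zero, and Kurdyka-Orro-Simon [14] let the point escape to infinity. In the nonsmooth case, Bolte-Daniilidis-Lewis [1] treat limiting-critical points. With Shiota they treat Clarke critical points, first for Lipschitz subanalytic functions [2] and then for lower semicontinuous definable ones [3]. Ioffe [13] gives a version for set-valued mappings, and Schechtman [20] describes limits of gradients along definable families of functions.

The last section of [2] records an exception. Write $\hat\partial f$ for the Fréchet subdifferential. A point $a$ is *broadly critical* for a continuous function $f$ if

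$$0\in\overline{\mathrm{co}}\bigcup_{x\in B(a,\varepsilon)}\hat\partial f(x)\qquad\text{for every }\varepsilon>0. \tag{$\mathcal{CR}$}$$

This condition comes from the work of Burke-Lewis-Overton [4] on gradient sampling. It is equivalent to Clarke criticality for locally Lipschitz functions, and more generally for directionally Lipschitzian ones (see [4], [5], [8]). However, [2] exhibits a continuous subanalytic function that varies along a segment of broadly critical points. We ask which convex combinations are responsible for this, and which ones can be admitted without losing Sard's theorem.

A convex combination forgets where its gradients were computed. We retain this information in the vector measure

$$\mu=\sum_i\lambda_i\,x_i^*\,\delta_{x_i},\qquad x_i^*\in\hat\partial f(x_i).$$

Condition $(\mathcal{CR})$ says that $\mu$ nearly annihilates the *constant* vector fields. We call $a$ *$s$-critical* if such measures, concentrated near $a$, nearly annihilate the unit ball of the fields of Hölder class $s$, where $s=1$ stands for Lipschitz fields. For $s=0$ this gives the limiting-critical points of [1]. For $s>0$ and locally Lipschitz $f$ it gives the Clarke critical points of [2]. The broadly critical points lie at the far end of the scale.

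Our main result locates the threshold at $s=1$. If $f$ is continuous and definable in a polynomially bounded o-minimal structure, then it has finitely many $1$-critical values (Theorem 8 and Corollary 9). In particular, off finitely many levels, a short convex combination of gradients near a point $y$ must keep

$$\sum_i\lambda_i\|x_i^*\|\,\|x_i-y\|$$

bounded away from zero. In the example of [2] this quantity equals $2/\pi$.

The proof rests on an approximate Euler identity (Theorem 7). Near any level $c$, critical or not, there is a globally Lipschitz field $V$ such that $df(V)$ lies between $f-c$ and $C(f-c)$. We have not found this statement in the literature, even for polynomials. It is obtained by differentiating along paths of $2^n$-tuples of points and applying the finiteness principle of Fefferman-Shvartsman [10].

The closest geometric results are the Lipschitz stratifications of Mostowski [16] and Parusiński [18], extended in [11] and [17], and Valette's Lipschitz conic structure theorem [21]. Parusiński's construction gives upper bounds $|df(V)|\le C|f|$ for Lipschitz fields tangent to suitable strata. We expect that the local, qualitative part of our Sard theorem could also be derived from that theory. Our estimates use the lower bound of Theorem 7 across the critical levels.

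In Section 4 we turn to random and mollified gradients of $\alpha$-Hölder functions in the same class. Off finitely many levels, a false certificate of criticality at scale $\varepsilon$ is unlikely unless the number of samples reaches the order $\varepsilon^{-\alpha/(1-\alpha)}$. The critical values of the mollifications of $f$ on a compact set lie within $O(\varepsilon^\alpha)$ of a finite set independent of the kernel. In the last section we show that the exponent $s=1$, the sampling exponent and the assumption of polynomial boundedness are all sharp.

## 2 Preliminaries

We refer to Rockafellar-Wets [19] for nonsmooth analysis and to van den Dries-Miller [7] for o-minimal structures on the real field. From [7] we use $C^1$ cell decomposition, monotonicity, definable choice and uniform finiteness. A structure is *polynomially bounded* if every definable function of one variable is eventually dominated by a power. The semialgebraic sets and the globally subanalytic sets are examples.

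Unless otherwise stated, the following assumption is in force:

*$U\subset\mathbb R^n$ is open and nonempty, and $f:U\to\mathbb R$ is continuous and definable in a polynomially bounded o-minimal structure.*

**Definition 1 (subdifferentials)** Let $x\in U$.

(i) $\hat\partial f(x)$ is the set of $x^*$ such that $f(y)\ge f(x)+\langle x^*,y-x\rangle+o(\|y-x\|)$.

(ii) $\partial f(x)$ is the set of limits of sequences $x_k^*\in\hat\partial f(x_k)$ with $x_k\to x$. The set $\partial^\infty f(x)$ consists of the limits of $t_kx_k^*$, with $x_k,x_k^*$ as before and $t_k\searrow0$.

(iii) The Clarke subdifferential is $\partial^\circ f(x)=\overline{\mathrm{co}}\,(\partial f(x)+\partial^\infty f(x))$.

**Remark 1** (a) If a path $z$ and the function $f\circ z$ are both differentiable at $t$, then

$$(f\circ z)'(t)=\langle x^*,z'(t)\rangle\qquad\text{for all }x^*\in\hat\partial f(z(t)). \tag{1}$$

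Indeed, it suffices to apply (i) on both sides of $t$.

(b) A continuous subanalytic function is globally subanalytic on every ball relatively compact in its domain. Our finiteness statements therefore hold for its critical points in any compact set.

Let $\mathcal B_0$ be the set of continuous fields $V:\mathbb R^n\to\mathbb R^n$ bounded by $1$. For $s=k+\beta$, with $k\ge0$ an integer and $0<\beta\le1$, let $\mathcal B_s$ be the set of $C^k$ fields whose derivatives of order $0,\dots,k$ are bounded by $1$ and whose $k$-th derivative is $\beta$-Hölder with constant $1$. Multiples of elements of $\mathcal B_s$ are said to be *of class $s$*. Thus class $1$ means bounded and Lipschitz, while fields of class $s>1$ are $C^1$.

**Definition 2 (mixture, $s$-critical point)** A *mixture* is a finite sum $\mu=\sum_i\lambda_ix_i^*\delta_{x_i}$ with $\lambda_i>0$, $\sum_i\lambda_i=1$ and $x_i^*\in\hat\partial f(x_i)$. The points $x_i$ are its *nodes*. We set

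$$\bar\mu=\sum_i\lambda_ix_i^*,\qquad |\mu|=\sum_i\lambda_i\|x_i^*\|,\qquad \|\mu\|_s=\sup_{V\in\mathcal B_s}\sum_i\lambda_i\langle x_i^*,V(x_i)\rangle.$$

A point $a\in U$ is *$s$-critical* if, for every $\varepsilon>0$, some mixture with nodes in $B(a,\varepsilon)$ satisfies $\|\mu\|_s<\varepsilon$.

A continuous field $V$ is called an *ascent field at $a$* if $\langle x^*,V(x)\rangle\ge1$ for all $x$ near $a$ and all $x^*\in\hat\partial f(x)$.

**Proposition 3 (comparison)** *Let $f$ be any continuous function on $U$, and let $s>0$.*

(i) *A point fails to be $s$-critical if and only if it has an ascent field of class $s$.*

(ii) *The $0$-critical points are the points $a$ with $0\in\partial f(a)$.*

(iii) *Clarke critical points are $s$-critical. Every $s$-critical point is $s'$-critical for $s'\ge s$, and is broadly critical. For locally Lipschitz $f$ these notions coincide.*

**Proof.** (i) An ascent field in $C\mathcal B_s$ gives $\|\mu\|_s\ge1/C$ for all mixtures with nodes near the point.

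Conversely, suppose that $\|\mu\|_s\ge\varepsilon$ whenever the nodes lie in $B(a,\varepsilon)$. The set $\mathcal B_s$ is convex, and compact for locally uniform convergence. Given $x_1,\dots,x_m\in B(a,\varepsilon)$ and $x_i^*\in\hat\partial f(x_i)$, the set

$$\{(\langle x_i^*,V(x_i)\rangle)_{i\le m}:V\in\mathcal B_s\}$$

is thus compact and convex. It meets $[\varepsilon,\infty)^m$, since strict separation would otherwise give a mixture with $\|\mu\|_s<\varepsilon$. By compactness, a single $V\in\mathcal B_s$ satisfies $\langle x^*,V(x)\rangle\ge\varepsilon$ for all $x\in B(a,\varepsilon)$ and $x^*\in\hat\partial f(x)$. Then $V/\varepsilon$ is an ascent field.

(ii) Since $\hat\partial f(x)$ is convex, we may merge equal nodes. Then $\|\mu\|_0=|\mu|\ge\min_i\|x_i^*\|$, with equality for a single node.

(iii) If $V$ is an ascent field at $a$, passing to the limit gives $\langle x^*,V(a)\rangle\ge1$ on $\partial f(a)$ and $\langle x^*,V(a)\rangle\ge0$ on $\partial^\infty f(a)$. Hence $0\notin\partial^\circ f(a)$, and the first assertion follows from (i). The second follows from $\mathcal B_{s'}\subset2\mathcal B_s$ and $\|\bar\mu\|\le\|\mu\|_s$. The last follows from [2, Proposition 9]. $\square$

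We shall rely on the following two results.

**Theorem 4 (growth dichotomy)** ([15]) *An o-minimal structure on the real field either defines the exponential function or is polynomially bounded. In the latter case, every definable $h:(0,1)\to\mathbb R$ either vanishes near $0$ or satisfies $h(\tau)\sim b\tau^r$ as $\tau\searrow0$, for some real numbers $b\ne0$ and $r$.*

When $h(\tau)\sim b\tau^r$, the definable function $\tau h'(\tau)/h(\tau)$ has a limit in the extended real line. L'Hôpital's rule applied to $\log|h|/\log\tau$ identifies it:

$$\tau h'(\tau)/h(\tau)\to r. \tag{2}$$

**Theorem 5 (finiteness principle)** ([10, Theorem 1.1]) *Let $M$ be a metric space, and let $F$ assign to each point of $M$ a nonempty compact convex subset of $\mathbb R^n$. If the restriction of $F$ to each subset of at most $2^n$ points has a $\Lambda$-Lipschitz selection, then $F$ has a $\gamma\Lambda$-Lipschitz selection, where $\gamma$ depends only on $n$.*

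## 3 A Sard theorem for continuous subanalytic functions

We begin with a lemma that requires neither continuity of the function nor any regularity of the partition. For $u\in\mathbb R$, we denote by $[1,C]\,u$ the segment with endpoints $u$ and $Cu$.

**Lemma 6** *Let $X\subset\mathbb R^n$ and $g:X\to\mathbb R$ be definable in a polynomially bounded o-minimal structure. Partition $X$ into finitely many definable $C^1$ submanifolds on which $g$ is $C^1$. Let $T_x$ be the tangent space at $x$ of the piece containing $x$, and let $d_xg:T_x\to\mathbb R$ be the differential. Then there exist $\Lambda\ge1$ and a Lipschitz field $V:\mathbb R^n\to\mathbb R^n$ with $V(0)=0$ such that*

$$V(x)\in T_x\quad\text{and}\quad d_xg(V(x))\in[1,\Lambda]\,g(x)\qquad\text{whenever }x\in X,\ |g(x)|\le1/\Lambda.$$

**Proof.** For $\Lambda\ge1$ and $x\in X$, consider the compact convex set, possibly empty,

$$F_\Lambda(x)=\{v\in T_x:\ \|v\|\le\Lambda\|x\|,\ \ d_xg(v)\in[1,\Lambda]\,g(x)\}.$$

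Put $N=2^n$. Call $(x_1,\dots,x_N)\in X^N$ *$\Lambda$-admissible* if there are $v_i\in F_\Lambda(x_i)$ with

$$\|v_i-v_j\|\le\Lambda\|x_i-x_j\|\qquad\text{for all }i,j.$$

This condition is definable in $(x_1,\dots,x_N,\Lambda)$, and it persists when $\Lambda$ increases.

We claim that, for some $\Lambda$, every tuple with $\max_i|g(x_i)|\le1/\Lambda$ is $\Lambda$-admissible. Suppose not. By definable choice there are definable paths $x_i:(0,1)\to X$ such that $|g(x_i(\tau))|\le\tau$ and $(x_1(\tau),\dots,x_N(\tau))$ is not $(1/\tau)$-admissible. For small $\tau$ each path is $C^1$ and stays in one piece of the partition. Set

$$v_i(\tau)=2\tau\,x_i'(\tau)\in T_{x_i(\tau)}.$$

Apply Theorem 4 and (2) to the coordinates of the paths $x_i$ and $x_i-x_j$. There are finitely many of these, so there is a constant $A$ such that, for small $\tau$,

$$\|v_i\|\le A\|x_i\|,\qquad\|v_i-v_j\|\le A\|x_i-x_j\|.$$

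Next consider $h_i=g\circ x_i$. Since $|h_i(\tau)|\le\tau$, either $h_i$ vanishes near $0$ or its exponent $r_i$ is at least $1$. In the first case $d_{x_i}g(v_i)=0=h_i$. In the second case (2) gives

$$d_{x_i}g(v_i)=2\tau h_i'=(2r_i+o(1))\,h_i\in[1,2r_i+1]\,h_i$$

for small $\tau$. Hence the tuple is $\Lambda_0$-admissible for all small $\tau$, with $\Lambda_0$ independent of $\tau$. This is a contradiction once $1/\tau\ge\Lambda_0$, and the claim is proved.

Let $M=\{x\in X:|g(x)|\le1/\Lambda\}$. Since tuples may have repeated entries, the claim shows that $F_\Lambda$ has nonempty values on $M$ and satisfies the hypothesis of Theorem 5. We obtain a Lipschitz selection $V$ on $M$. As $\|V(x)\|\le\Lambda\|x\|$, setting $V(0)=0$ keeps it Lipschitz. It remains to extend each coordinate to a Lipschitz function on $\mathbb R^n$. $\square$

**Theorem 7 (Lipschitz Euler field)** *For every $c\in\mathbb R$ there exist $\eta_c>0$, $C\ge1$ and a Lipschitz field $V_c:\mathbb R^n\to\mathbb R^n$ with $V_c(0)=0$ such that*

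$$\langle x^*,V_c(x)\rangle\in[1,C]\,(f(x)-c)\qquad\text{whenever }|f(x)-c|<\eta_c,\ \ x^*\in\partial^\circ f(x). \tag{3}$$

*There also exist $R,C\ge1$ and a Lipschitz field $V_\infty$ with $V_\infty(0)=0$ such that $\langle x^*,V_\infty(x)\rangle\in[1,C]\,f(x)$ whenever $|f(x)|>R$ and $x^*\in\partial^\circ f(x)$.*

**Proof.** Apply Lemma 6 to $g=f-c$ and a $C^1$ cell decomposition of $U$ adapted to $f$, and put $C=\Lambda$, $\eta_c=1/\Lambda$. The vector $V_c(x)$ is the velocity of a path in the cell of $x$, so (1) gives (3) for $x^*\in\hat\partial f(x)$.

The set $\{|f-c|<\eta_c\}$ is open, and $f$ and $V_c$ are continuous. Therefore (3) passes to $\partial f(x)$. The products in (3) being bounded, $V_c(x)$ is orthogonal to $\partial^\infty f(x)$. Taking closed convex hulls yields (3) for $\partial^\circ f(x)$.

For the last assertion, apply Lemma 6 to $g=1/f$ on $\{f\ne0\}$, change the sign of the field, and argue in the same way. $\square$

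**Theorem 8 (main result)** *There exist a nonempty finite set $\Sigma\subset\mathbb R$ and a constant $L$ with the following property. Put $\Delta(t)=\min\{1,\operatorname{dist}(t,\Sigma)\}$. For each $t\notin\Sigma$ there is an $L$-Lipschitz field $W$ on $\mathbb R^n$ with $W(0)=0$ and*

$$\langle x^*,W(x)\rangle\ge\Delta(t)\qquad\text{whenever }|f(x)-t|\le\Delta(t)/2,\ \ x^*\in\partial^\circ f(x). \tag{4}$$

*Consequently, for every mixture whose nodes satisfy $|f(x_i)-t|\le\Delta(t)/2$, and every $y\in\mathbb R^n$,*

$$\Delta(t)\le L\Big(\|y\|\,\|\bar\mu\|+\sum_i\lambda_i\|x_i^*\|\,\|x_i-y\|\Big). \tag{5}$$

**Proof.** With the notation of Theorem 7, cover $[-R-1,R+1]$ by finitely many intervals $(c-\eta_c/2,c+\eta_c/2)$. Let $\Sigma$ be the set of their centres. Fix $t\notin\Sigma$, and let $|f(x)-t|\le\Delta(t)/2$.

Suppose first that $t$ lies in the interval with centre $c\in\Sigma$. Since $\Delta(t)\le|t-c|<\eta_c/2$, we have

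$$|f(x)-c|<\eta_c\qquad\text{and}\qquad\operatorname{sgn}(t-c)\,(f(x)-c)\ge\Delta(t)/2.$$

Thus (4) holds with $W=2\operatorname{sgn}(t-c)V_c$.

Otherwise $|t|>R+1$. Then $f(x)$ has the sign of $t$ and $|f(x)|>R\ge1$, so $W=\operatorname{sgn}(t)V_\infty$ will do.

Only finitely many fields occur, so they have a common Lipschitz constant $L$. Finally, averaging (4) gives

$$\Delta(t)\le\langle\bar\mu,W(y)\rangle+\sum_i\lambda_i\langle x_i^*,W(x_i)-W(y)\rangle,$$

and (5) follows because $\|W(y)\|\le L\|y\|$. $\square$

**Corollary 9 (Sard theorem for $1$-critical points)** *For $0\le s\le1$, the function $f$ takes finitely many values on its set of $s$-critical points. In particular, it is constant on each connected component of this set.*

**Proof.** Suppose that $t=f(a)\notin\Sigma$. Multiplying $W/\Delta(t)$ by a smooth cut-off function gives an ascent field of class $1$ at $a$. By Proposition 3, $a$ is not $s$-critical for any $s\le1$. $\square$

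**Remark 2 (on inequality (5))** For a single node and $y=x$, inequality (5) reads $\|x\|\,\|x^*\|\ge\Delta(f(x))/L$. This contains the finiteness of asymptotic critical values of semialgebraic functions [14].

The example of [2] uses two opposite gradients of norm $2/(\pi\rho)$, at distance $\rho$ from the broadly critical point. The sum in (5) is then $2/\pi$. Thus Sard's theorem holds for short combinations when this sum tends to zero, and fails when it is merely bounded.

**Remark 3 (the constant $C$ is needed)** One cannot take $C=1$ in (3), even for polynomials. The following argument is modelled on the polar invariants of Henry-Parusiński [12]. Let

$$f(x,y)=y(y-x^2)(y-x^k),\qquad k\ge3.$$

For small $x>0$, the derivative $\partial f/\partial y$ vanishes on two arcs $y_1\sim\frac23x^2$ and $y_2\sim\frac12x^k$. Along them $f$ has orders $r_1=6$ and $r_2=2k+2$. If $v$ is the first coordinate of $V_0$, then on the $j$-th arc

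$$\langle\nabla f,V_0\rangle/f=(r_j+o(1))\,v(x,y_j)/x.$$

Since $v(x,y_1)-v(x,y_2)=O(x^2)$, relation (3) forces $C\ge r_2/r_1=(k+1)/3$.

Corollary 9 fails without polynomial boundedness (Section 5). A version involving only one scale does survive.

**Proposition 10 (arbitrary o-minimal structures)** *Let $f:U\to\mathbb R$ be continuous and definable in any o-minimal structure on the real field, and let $K\subset U$ be compact. Then $f$ takes finitely many values on the set of points $a$ for which there exist $y_k\in K$, $\varepsilon_k>0$ and mixtures $\mu_k$ with nodes in $B(y_k,\varepsilon_k)$ satisfying*

$$y_k\to a,\qquad\varepsilon_k\to0,\qquad\bar\mu_k\to0,\qquad\varepsilon_k|\mu_k|\to0.$$

**Proof.** We may enlarge $K$ to a finite union of closed balls in $U$. Let $\omega$ be the modulus of continuity of $f$ on a compact neighbourhood of $K$. For small $\varepsilon>0$ and for $\sigma>0$, let $Z(\varepsilon,\sigma)$ be the set of values $f(y)$, $y\in K$, such that some mixture with nodes in $B(y,\varepsilon)$ satisfies

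$$\|\bar\mu\|\le\sigma,\qquad\varepsilon|\mu|\le\sigma.$$

By Carathéodory's theorem applied to the vectors $(x_i^*,\|x_i^*\|)$, it suffices to use $n+2$ nodes. These sets therefore form a definable family.

For $t\in Z(\varepsilon,\sigma)$, choose $y,x_i,x_i^*,\lambda_i$ definably in $(t,\varepsilon,\sigma)$, with $f(y)=t$. There is an integer $q$, independent of $(\varepsilon,\sigma)$, such that $Z(\varepsilon,\sigma)$ splits into at most $q$ points and open intervals with the following property. On each interval, the functions $t-f(x_i)$ and the coordinates of $y$ and $x_i-y$ are $C^1$ and monotone in $t$. There, (1) yields

$$\begin{aligned}1&=\sum_i\lambda_i\,(t-f(x_i))'+\langle\bar\mu,y'\rangle+\sum_i\lambda_i\langle x_i^*,(x_i-y)'\rangle\\&\le\sum_i|(t-f(x_i))'|+\sigma\|y'\|+\frac\sigma\varepsilon\sum_i\|(x_i-y)'\|.\end{aligned}$$

We have $|t-f(x_i)|\le\omega(\varepsilon)$ and $\|x_i-y\|\le\varepsilon$, and $y$ is bounded. Integrating and using monotonicity, we see that each interval has length at most $C(\omega(\varepsilon)+\sigma)$, with $C$ independent of $(\varepsilon,\sigma)$.

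Fix $\sigma$. For small $\varepsilon$ the points and the endpoints of the intervals are bounded definable functions of $\varepsilon$, so they converge as $\varepsilon\searrow0$. Hence $q$ closed intervals of length $C\sigma$ contain all limits of sequences $t_k\in Z(\varepsilon_k,\sigma)$ with $\varepsilon_k\to0$. Each value $f(a)$ in the statement is such a limit. Since $\sigma$ is arbitrary, there are at most $q$ of these values. $\square$

## 4 A Sard theorem for sampled and mollified gradients

In addition to the standing assumption, fix a compact set $K\subset U$ and $\varepsilon_0>0$ such that $K'=K+\overline B(0,2\varepsilon_0)\subset U$. We assume that, for some $\alpha\in(0,1)$ and $H>0$,

$$|f(x)-f(y)|\le H\|x-y\|^\alpha\qquad(x,y\in K').$$

Such an exponent always exists, by the Łojasiewicz inequality [7]. Let $D$ be a definable open set, of full measure in $U$, on which $f$ is $C^1$. We keep the notation $\Sigma$, $\Delta$, $L$ of Theorem 8. The letter $C$ denotes constants depending only on these data.

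**Lemma 11** *For $y\in K$, $0<\varepsilon\le2\varepsilon_0$ and $M>0$,*

$$\operatorname{vol}\{x\in B(y,\varepsilon)\cap D:\|\nabla f(x)\|>M\}\le C\varepsilon^{n-1}M^{-1/(1-\alpha)}. \tag{6}$$

*Moreover, $\int_{B(y,\varepsilon)}\|\nabla f\|\le C\varepsilon^{n-1+\alpha}$.*

**Proof.** The set in (6) is covered by the $2n$ sets

$$\{x\in B(y,\varepsilon)\cap D:\pm\partial_jf(x)>M/\sqrt n\}.$$

By uniform finiteness, such a set meets each line parallel to the $j$-th axis in a uniformly bounded number of intervals. The length $\ell$ of any of them satisfies $\ell M/\sqrt n\le H\ell^\alpha$. Fubini's theorem gives (6).

For the second estimate, integrate (6) over $M\ge\varepsilon^{\alpha-1}$ and add $\varepsilon^{\alpha-1}\operatorname{vol}B(y,\varepsilon)$. $\square$

Let $X_1,\dots,X_m$ be independent and uniformly distributed in $B(y,\varepsilon)$, and put

$$G(y,\varepsilon,m)=\operatorname{dist}\big(0,\operatorname{co}\{\nabla f(X_1),\dots,\nabla f(X_m)\}\big).$$

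**Theorem 12 (sampling threshold)** *For all $y\in K$ with $\Delta:=\Delta(f(y))>0$, all $0<\varepsilon\le\varepsilon_0$ and all $m\ge1$,*

$$\mathbb P\big(G(y,\varepsilon,m)<\Delta/C\big)\le C\,m\,\big(\varepsilon^\alpha/\Delta\big)^{1/(1-\alpha)}. \tag{7}$$

*In particular, if $f(y)\notin\Sigma$, $\varepsilon\to0$ and $m\varepsilon^{\alpha/(1-\alpha)}\to0$, then $G(y,\varepsilon,m)$ stays above a positive constant with probability tending to one.*

**Proof.** If $\Delta<2H\varepsilon^\alpha$, the right-hand side of (7) exceeds $1$ for $C$ large enough. Otherwise $|f-f(y)|\le\Delta/2$ on $B(y,\varepsilon)$, so (5) applies with $t=f(y)$.

Put $M=\Delta/(2L\varepsilon)$. If all sampled gradients have norm at most $M$, then (5), applied to their shortest convex combination, gives

$$\Delta\le L\|y\|\,G(y,\varepsilon,m)+\Delta/2.$$

Hence $G(y,\varepsilon,m)\ge\Delta/C$. By (6), the probability that some sampled gradient has norm greater than $M$ is at most $Cm\varepsilon^{-1}M^{-1/(1-\alpha)}$, which is the required bound. $\square$

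Averaging by convolution is the basis of the mollifier subgradients of Ermoliev-Norkin-Wets [9]. Let $\rho$ be a bounded probability density vanishing outside the unit ball, and set

$$f_\varepsilon(y)=\int f(y+\varepsilon u)\,\rho(u)\,du.$$

In contrast with [20], the family $(f_\varepsilon)$ need not be definable.

**Corollary 13 (critical values of mollifications)** *For every such $\rho$, all $y\in K$ and all $0<\varepsilon\le\varepsilon_0$,*

$$\Delta(f(y))\le C\big(\|\nabla f_\varepsilon(y)\|+\|\rho\|_\infty\,\varepsilon^\alpha\big).$$

*Thus, as $\varepsilon\to0$, the values of $f_\varepsilon$ at its critical points in $K$ lie within $O(\varepsilon^\alpha)$ of $\Sigma$.*

**Proof.** Almost every line parallel to an axis meets $U\setminus D$ in a finite set. By continuity and Lemma 11, $f$ therefore belongs to $W^{1,1}(B(y,2\varepsilon_0))$. Hence $f_\varepsilon$ is $C^1$ near $y$, with

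$$\nabla f_\varepsilon(y)=\int\nabla f(y+\varepsilon u)\,\rho(u)\,du.$$

Since $\|\rho\|_\infty\ge1/\operatorname{vol}B(0,1)$, we may assume that $\Delta(f(y))\ge2H\varepsilon^\alpha$. Take $t=f(y)$ in (4) and integrate against the kernel, as in the commutator estimate of [6]:

$$\Delta(f(y))\le\langle\nabla f_\varepsilon(y),W(y)\rangle+L\varepsilon\cdot\|\rho\|_\infty\varepsilon^{-n}\int_{B(y,\varepsilon)}\|\nabla f\|.$$

Lemma 11 gives the inequality. The last assertion follows since $|f_\varepsilon-f|\le H\varepsilon^\alpha$ on $K$. $\square$

**Remark 4** (a) The last sentence of Theorem 12 holds, with a suitable finite set $\Sigma$, for $\alpha$-Hölder functions definable in any o-minimal structure. Indeed, Lemma 11 does not use polynomial boundedness. It shows that, for some $\theta\to0$, all sampled gradients have norm at most $\theta/\varepsilon$ with probability tending to one. Proposition 10 then applies.

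(b) Theorem 12 concerns one test at a given point, and makes no claim about the convergence of the gradient sampling algorithm. The set $\Sigma$ may contain values that are not Clarke critical.

## 5 Examples of continuous functions which vary along a curve of critical points

We now show that the sampling exponent, the Lipschitz class and polynomial boundedness cannot be improved.

**Construction of the examples**

For a rational $\alpha\in(0,1)$, define on $\mathbb R^2$ the locally $\alpha$-Hölder semialgebraic function

$$f_1(x,y)=x+|y-x^2|^\alpha.$$

On $\{(x,y,z)\in\mathbb R^3:z>1\}$ define $f_j=z+|h_j|^{1/2}$ for $j=2,3$, where

$$h_2=xy(y-x)(y-zx),\qquad h_3=xy(y-|x|^z).$$

The function $f_2$ is semialgebraic, and $f_3$ is definable from the exponential. The zero set of $h_2$ is Whitney's family of four lines. That of $h_3$ adapts Parusiński's example of a set without Lipschitz stratification (see [17]).

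**Fact 1.** The function $f_1$ has no $s$-critical point for any $s$. Yet for every $p=(x_0,x_0^2)$ there is $c>0$ such that, for small $\varepsilon$ and all $m$,

$$\mathbb P\big(G(p,\varepsilon,m)=0\big)\ge1-4\exp\big(-c\,m\,\varepsilon^{\alpha/(1-\alpha)}\big).$$

In particular every point of the parabola is broadly critical. Since $f_1(p)=x_0$ is arbitrary, the exponent in Theorem 12 is optimal.

**Fact 2.** For $s>1$, every point $(0,0,z_0)$ with $z_0>1$ is $s$-critical for $f_2$.

**Fact 3.** Every point $(0,0,z_0)$ with $z_0>1$ is $1$-critical for $f_3$.

**Proof of Fact 1.** By (1), applied along the parabolas $y=x^2+\text{const}$, the smooth field $(1,2x)$ is an ascent field at every point. Proposition 3 gives the first assertion.

Put $u=y-x^2$ and $M=\alpha\operatorname{sgn}(u)|u|^{\alpha-1}$. Off the parabola, $\nabla f_1=(1-2xM,\,M)$. The linear isomorphism $(v_1,v_2)\mapsto(v_1+2x_0v_2,\,v_2)$ sends this vector to

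$$\big(1-2(x-x_0)M,\ M\big). \tag{8}$$

Let $\kappa=1/(8+8|x_0|)$. Choosing the two signs independently, consider the four regions

$$\kappa\varepsilon<\pm(x-x_0)<2\kappa\varepsilon,\qquad0<\pm u<(\alpha\kappa\varepsilon)^{1/(1-\alpha)}.$$

For small $\varepsilon$ they lie in $B(p,\varepsilon)$, and each has relative area $c\,\varepsilon^{\alpha/(1-\alpha)}$ for some $c>0$ independent of $\varepsilon$. On them $|M|>1/(\kappa\varepsilon)$, so $2|(x-x_0)M|>2$. The vectors (8) from the four regions therefore lie in the four open quadrants, one quadrant for each region. If every region contains a sample, the origin is in the convex hull of the sampled gradients. Each region is missed with probability at most $\exp(-cm\varepsilon^{\alpha/(1-\alpha)})$. $\square$

**Proof of Facts 2 and 3.** Write $h=h_j$, $f=f_j$ and $p=(0,0,z_0)$. Suppose that $V=(V_1,V_2,V_3)$ is an ascent field at $p$. The function $h$ is $C^1$, and $h=O((x^2+y^2)^{3/2})$ near $p$. So $f$ is differentiable at $p$ with gradient $(0,0,1)$, and

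$$V_3(p)\ge1. \tag{9}$$

Where $h\ne0$ we have

$$\langle\nabla f,V\rangle=V_3+\frac{\operatorname{sgn}h}{2|h|^{1/2}}\langle\nabla h,V\rangle.$$

This expression is bounded below near $p$, and $h$ takes both signs near each of its regular zeros. Hence $\langle\nabla h,V\rangle=0$ at the regular zeros of $h$ near $p$. In particular, by continuity, near $p$ we have

$$V_1=0\ \text{ on }\{x=0\},\qquad V_2=0\ \text{ on }\{y=0\}. \tag{10}$$

Let $j=2$, and suppose that $V$ is $C^1$. By (10), in the plane $z=z_0$ we can write

$$V_1=ax+o(|x|+|y|),\qquad V_2=by+o(|x|+|y|).$$

Tangency to $\{y=x\}$ gives $a=b$. Tangency to $\{y=zx\}$ gives $V_2-z_0V_1=xV_3$ at the points $(x,z_0x,z_0)$. Dividing by $x$ and letting $x\to0$, we get $V_3(p)=z_0(b-a)=0$. This contradicts (9).

Let $j=3$, and suppose that $V$ is $\Lambda$-Lipschitz. By (10), $|V_1|\le\Lambda|x|$ and $|V_2|\le\Lambda|y|$ near $p$. At the points $(x,x^{z_0},z_0)$ with $x>0$ small, tangency to $\{y=x^z\}$ reads

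$$V_2=z_0x^{z_0-1}V_1+x^{z_0}(\log x)\,V_3.$$

Thus $|V_3\log x|\le\Lambda(1+z_0)$. Letting $x\to0$ gives $V_3(p)=0$, which again contradicts (9).

Both facts now follow from Proposition 3(i). $\square$

Combining Corollary 9, Facts 2 and 3, and Theorem 4, we obtain the following characterization.

**Corollary 14** *Fix an o-minimal structure on the real field. It is polynomially bounded if and only if every continuous definable function on an open set has finitely many $1$-critical values. For $s>1$, every such structure contains a continuous function whose $s$-critical values fill an interval.*

## References

[1] Bolte, J., Daniilidis, A. & Lewis, A.S., A nonsmooth Morse-Sard theorem for subanalytic functions, *J. Math. Anal. Appl.* **321** (2006), 729–740.

[2] Bolte, J., Daniilidis, A., Lewis, A.S. & Shiota, M., Clarke critical values of subanalytic Lipschitz continuous functions, *Ann. Polon. Math.* **87** (2005), 13–25.

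[3] Bolte, J., Daniilidis, A., Lewis, A.S. & Shiota, M., Clarke subgradients of stratifiable functions, *SIAM J. Optim.* **18** (2007), 556–572.

[4] Burke, J.V., Lewis, A.S. & Overton, M.L., Approximating subdifferentials by random sampling of gradients, *Math. Oper. Res.* **27** (2002), 567–584.

[5] Burke, J.V. & Lin, Q., Convergence of the gradient sampling algorithm on directionally Lipschitz functions, arXiv:2107.04918.

[6] DiPerna, R.J. & Lions, P.-L., Ordinary differential equations, transport theory and Sobolev spaces, *Invent. Math.* **98** (1989), 511–547.

[7] van den Dries, L. & Miller, C., Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.

[8] Drusvyatskiy, D., Ioffe, A.D. & Lewis, A.S., Clarke subgradients for directionally Lipschitzian stratifiable functions, *Math. Oper. Res.* **40** (2015), 328–349.

[9] Ermoliev, Yu.M., Norkin, V.I. & Wets, R., The minimization of semicontinuous functions: mollifier subgradients, *SIAM J. Control Optim.* **33** (1995), 149–167.

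[10] Fefferman, C. & Shvartsman, P., Sharp finiteness principles for Lipschitz selections, *Geom. Funct. Anal.* **28** (2018), 1641–1705; arXiv:1801.00325.

[11] Halupczok, I. & Yin, Y., Lipschitz stratifications in power-bounded o-minimal fields, *J. Eur. Math. Soc.* **20** (2018), 2717–2767.

[12] Henry, J.-P. & Parusiński, A., Existence of moduli for bi-Lipschitz equivalence of analytic functions, *Compositio Math.* **136** (2003), 217–235.

[13] Ioffe, A.D., A Sard theorem for tame set-valued mappings, *J. Math. Anal. Appl.* **335** (2007), 882–901.

[14] Kurdyka, K., Orro, P. & Simon, S., Semialgebraic Sard theorem for generalized critical values, *J. Differential Geom.* **56** (2000), 67–92.

[15] Miller, C., Exponentiation is hard to avoid, *Proc. Amer. Math. Soc.* **122** (1994), 257–259.

[16] Mostowski, T., Lipschitz equisingularity, *Dissertationes Math.* **243** (1985).

[17] Nguyen, N. & Valette, G., Lipschitz stratifications in o-minimal structures, *Ann. Sci. École Norm. Sup.* **49** (2016), 399–421.

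[18] Parusiński, A., Lipschitz stratification of subanalytic sets, *Ann. Sci. École Norm. Sup.* **27** (1994), 661–696.

[19] Rockafellar, R.T. & Wets, R., *Variational Analysis*, Springer, 1998.

[20] Schechtman, S., The gradient's limit of a definable family of functions admits a variational stratification, arXiv:2402.08272.

[21] Valette, G., *On subanalytic geometry*, arXiv:2507.23622.

[22] Yomdin, Y., The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* **264** (1983), 495–515.
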